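# The Exact Price of Anarchy of Test-Time Compute Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Providers of large language models (LLMs) are paid for the compute they spend on a query, and they also decide how much to spend. Artola Velasco et al. (2026) modeled this market as a game and gave a first-order lower bound on its price of anarchy, whose leading term is below 2. In this work, we determine the price of anarchy exactly. For a given game, we compute it in near-linear time. Over equilibria in which no provider offers negative value, we find its worst case for every number of providers $N$, user rationality $\beta$, profit margin and maximum quality. This worst case grows linearly in $N$ and, with two or more providers, as $\beta/\log\beta$. Finally, when compute levels are geometrically spaced and quality is limited by a scaling law, we show that equilibria retain a constant fraction of the optimal welfare, up to a logarithmic additive loss, and we identify the best possible constant.

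## 1 Introduction

An LLM can often improve its answer by reasoning for longer or by sampling more candidates. Under per-token pricing, users pay for this test-time compute (TTC), while providers choose it and earn a margin on it. Artola Velasco et al. (2026) introduced *test-time compute games* to study the resulting conflict. Their main inefficiency result (their Theorem 4) bounds the price of anarchy from below, up to higher-order terms.

That result gives no upper bound, and it can be far from the truth. Consider two providers who each charge 25% above cost and choose between two modes:

| | Provider 1: quality | Provider 1: price | Provider 2: quality | Provider 2: price |
|---|---|---|---|---|
| Low TTC | 8 | 0.5 | 0.15 | 0.1 |
| High TTC | 8 | 7.9 | 0.15 | 10 |

Suppose users follow a logit rule with rationality $\beta=1$. Then high TTC is dominant for the first provider and low TTC is dominant for the second. The leading term of the known bound is about $1.78$, but the price of anarchy is about $12.4$ (see Appendix A). Our results show that this example is close to the worst possible. With the same markup, rationality and maximum quality, no two-provider equilibrium with nonnegative user values has a price of anarchy above $15$.

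**Our contributions.** We keep the model and the welfare benchmark of Artola Velasco et al. (2026), and we strengthen their inefficiency theorem in three ways:

1. We compute the optimal welfare and the welfare of all pure equilibria of any given game in near-linear time. This replaces the first-order lower bound with the exact value.
2. We give the exact worst-case price of anarchy over equilibria with nonnegative user values. The upper bound only requires providers to avoid strictly dominated levels, and the matching examples have strictly dominant levels.
3. For geometrically spaced compute levels whose quality is limited by a scaling law, we prove a constant-factor welfare guarantee with a logarithmic additive loss. Both the constant and the order of the dependence on $N$ are optimal.

**Further related work.** Our work belongs to the literature on the economics of LLM inference. Artola Velasco et al. (2026) also design an efficient auction, and Rontogiannis et al. (2026) study procurement auctions in which costs and qualities must be learned. Gundogan et al. (2026) study token prices and default reasoning budgets, Feng and Stiller (2026) compare metered and fixed billing, and Qiu et al. (2026) analyze two competitors who divide compute between training and inference. We know of no earlier upper bound on the price of anarchy (Koutsoupias and Papadimitriou, 1999) of test-time compute games.

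Our first result adapts classical tools. We optimize welfare with the parametric method of Dinkelbach (1967), which is familiar from logit assortment problems (Rusmevichientong et al., 2010). We find equilibria by indexing best responses by a market aggregate (Novshek, 1985). The ordering of equilibria reflects strategic complementarity (Milgrom and Roberts, 1990), and Besbes and Sauré (2016) obtain related structure for assortment competition.

The two worst-case results are our main contribution. Welfare guarantees for undominated strategies have been studied in auctions (Babaioff et al., 2009), and it is classical that a seller may supply either too much or too little quality (Spence, 1975). The proof of our third result combines the entropy identity for logit demand (Anderson et al., 1992) with a deviation argument in the spirit of smoothness (Roughgarden, 2015; Syrgkanis and Tardos, 2013).

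## 2 The Model of Test-Time Compute Games

We recall the model of Artola Velasco et al. (2026). Each provider $i\in[N]$ chooses a compute level $\theta$ from a finite, totally ordered set $\Theta_i$. A level has a quality $q_i(\theta)\ge0$, a cost $c_i(\theta)\ge 0$ and a price $p_i(\theta)>c_i(\theta)$. Its profit, user value and contribution to welfare are

$$m_i(\theta)=p_i(\theta)-c_i(\theta),\qquad V_i(\theta)=q_i(\theta)-p_i(\theta),\qquad W_i(\theta)=V_i(\theta)+m_i(\theta).$$

Quality is nondecreasing in the level, while price and profit are strictly increasing. We allow the sets $\Theta_i$ to differ, and we allow ties in value.

Users may abstain, which has value $V_0$, and they choose with rationality $\beta\in(0,\infty)$. Let $x_0=e^{\beta V_0}$ and $x_i(\theta)=e^{\beta V_i(\theta)}$. For a profile $\boldsymbol\theta$, let $Z(\boldsymbol\theta)=x_0+\sum_i x_i(\theta_i)$. Provider $i$ has market share $s_i=x_i(\theta_i)/Z(\boldsymbol\theta)$ and utility $s_im_i(\theta_i)$, and a share $s_0=x_0/Z(\boldsymbol\theta)$ abstains. The social welfare, its optimum, and the price of anarchy at a profile $\boldsymbol\theta^\dagger$ of positive welfare are

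$$\mathrm{SW}(\boldsymbol\theta)=s_0V_0+\sum_{i=1}^N s_iW_i(\theta_i),\qquad \mathrm{OPT}=\max_{\boldsymbol\theta}\mathrm{SW}(\boldsymbol\theta),\qquad \mathrm{PoA}=\frac{\mathrm{OPT}}{\mathrm{SW}(\boldsymbol\theta^\dagger)}.$$

The game has an ordinal potential, so a pure Nash equilibrium $\boldsymbol\theta^\dagger$ exists (Artola Velasco et al., 2026, Theorem 1). Let $W^\dagger$ be the contribution of the provider who offers the highest value at $\boldsymbol\theta^\dagger$. Let $W^*$ be the same quantity at the profile in which each provider maximizes $W_i$. Their Theorem 4 states that, up to higher-order terms,

$$\mathrm{PoA}\ \ge\ 1+\frac{W^*-W^\dagger}{W^*}+O\!\left(e^{-\beta\Delta V}\right),\tag{1}$$

where $\Delta V>0$ depends on the game. When $W^*$ and $W^\dagger$ are positive, the leading term is below 2.

We will repeatedly use the following property of undominated levels. All proofs are in Appendix B.

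**Lemma 1.** *If $\theta$ is not strictly dominated by another level of provider $i$ and $\theta'\succ\theta$, then $V_i(\theta')<V_i(\theta)$ and $x_i(\theta')m_i(\theta')<x_i(\theta)m_i(\theta)$.*

## 3 The Price of Anarchy of a Given Game

In this section, we reduce both the optimum and the set of equilibria to one-dimensional problems. Let $K=\max_i|\Theta_i|$, and define

$$J_i(\theta)=\Big\{x_i(\theta)+z\ :\ z>0,\ \ \theta\in\arg\max_{\theta'\in\Theta_i}\frac{m_i(\theta')x_i(\theta')}{x_i(\theta')+z}\Big\}.$$

This is the set of aggregates $Z$ at which $\theta$ can be a best response. We obtain the following characterization:

**Theorem 1.** *In every test-time compute game:*

*(i) $\mathrm{OPT}$ is the unique root of*

$$H(\lambda)=x_0(V_0-\lambda)+\sum_{i=1}^N\max_{\theta\in\Theta_i}x_i(\theta)\big(W_i(\theta)-\lambda\big).$$

*(ii) For each $i$, the sets $J_i(\theta)$ are disjoint intervals. A profile $\boldsymbol\theta$ is an equilibrium if and only if $Z(\boldsymbol\theta)\in\bigcap_iJ_i(\theta_i)$. The pure equilibria form a chain in the coordinatewise order, so there are at most $N(K-1)+1$ of them.*

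*(iii) Given the weights $x_0$ and $x_i(\theta)$, one can compute $\mathrm{OPT}$ and the welfare of every pure equilibrium with $O(NK\log(2NK))$ arithmetic operations and comparisons.*

Thus the exact price of anarchy is available without searching the exponentially many profiles.

The correct leading term in Eq. 1 can also be written down directly. Treat abstention as a provider with a single level and contribution $V_0$. Suppose the values of different providers differ by at least $\Delta>0$, and let $\omega$ be the difference between the largest and smallest contributions. In any profile, the provider with the highest value has share at least $1-Ne^{-\beta\Delta}$. The welfare is therefore within $\delta=N\omega e^{-\beta\Delta}$ of that provider's contribution. Whenever $W^\dagger>\delta$, it follows that

$$\frac{W^\circ-\delta}{W^\dagger+\delta}\le\mathrm{PoA}\le\frac{W^\circ+\delta}{W^\dagger-\delta},\qquad\text{where}\quad W^\circ=\max\Big\{W_i(\theta):V_i(\theta)>\max_{j\ne i}\min_{\theta'}V_j(\theta')\Big\}.\tag{2}$$

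Eq. 2 also covers perfectly rational users, with $\delta=0$. For $W^*>0$, its leading term is at least that of Eq. 1, since $W^\circ/W^\dagger\ge W^*/W^\dagger\ge2-W^\dagger/W^*$.

## 4 The Worst-Case Price of Anarchy

We now ask how large the price of anarchy can be. Fix $Q>0$ and $\rho\in(0,1]$. We call a game *$(Q,\rho)$-bounded* if $V_0=0$ and every level satisfies

$$q_i(\theta)\le Q\qquad\text{and}\qquad m_i(\theta)\ge\rho\,p_i(\theta).$$

For example, a 25% markup over cost corresponds to $\rho=0.2$. We call a profile *admissible* if no provider uses a strictly dominated level and every provider offers a nonnegative value. Every pure equilibrium with nonnegative values is admissible. The proof of Eq. 1 likewise takes $V_0=0$ and ranks abstention last.

The answer is expressed through the increasing function

$$g_N(w)=\begin{cases}(N+1)\,w&\text{if }0\le w\le1,\\ 2w+(N-1)\,e^{w-1}&\text{if }w\ge1.\end{cases}$$

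**Theorem 2.** *Fix $N\ge1$, $\beta>0$, $Q>0$ and $\rho\in(0,1]$. The supremum of the price of anarchy over all admissible profiles of $(Q,\rho)$-bounded games is*

$$R=\frac{\beta Q}{\big(1+e^{-\beta Q}\big)\;g_N^{-1}(\rho\beta Q)}.$$

*It is approached by equilibria in strictly dominant strategies, in games with two levels per provider and margin exactly $\rho$.*

The formula has two regimes:

$$R=\frac{N+1}{\rho\,(1+e^{-\beta Q})}\quad\text{if }\rho\beta Q\le N+1,\qquad\qquad R\sim\frac{\beta Q}{\log(\beta Q)}\quad\text{as }\beta\to\infty\text{ with }N\ge2\text{ fixed}.$$

Hence, neither more providers nor more rational users improve the worst case. In the extremal games, the best provider adds useless compute until users are indifferent between its service and abstention. It prefers a large bill from a few users to a small bill from all of them, and the remaining users abstain or go to weak competitors.

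The upper bound does not rely on convergence to a pure equilibrium. Mixed Nash equilibria and correlated equilibria put no mass on strictly dominated levels. If the values in their support are nonnegative, their expected welfare is therefore at least $\mathrm{OPT}/R$, and this is tight.

The condition on values cannot be dropped. Take one provider with quality $Q$ at two prices $\varepsilon$ and $P$, and margin $\rho$. For any $P$, the higher level is dominant when $\varepsilon$ is small. Its welfare is at most $Qe^{\beta(Q-P)}$, whereas $\mathrm{OPT}\ge(Q-\varepsilon)/2$.

## 5 The Price of Anarchy under Scaling Laws

The extremal games of Section 4 have very large gaps between consecutive levels. Methods such as best-of-$n$ sampling offer intermediate levels, and their returns to compute diminish. We show that these two properties together give a much stronger guarantee.

Fix $\rho,\eta\in(0,1)$ and $r>1$. We call a game with $V_0=0$ *regular* if, for every provider $i$:

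- **(a)** $m_i(\theta)=\rho\,p_i(\theta)$ at every level;
- **(b)** the lowest price is at most $1/\beta$, and consecutive prices differ by a factor of at most $r$;
- **(c)** $q_i(\theta)/p_i(\theta)^\eta$ is nonincreasing in $\theta$.

Condition (c) says that multiplying compute by $t\ge1$ multiplies quality by at most $t^\eta$. We assume no cap on quality and no sign condition on values.

To state the constant, let $\varphi(t)=t^\eta-t$, and define

$$t_0=\Big(\frac{r^\eta-1}{r-1}\Big)^{\frac1{1-\eta}},\qquad S=\varphi(t_0),\qquad M=\max_{0\le t\le1}\{\varphi(t)+\rho t\},\qquad \Gamma=\max\Big\{\frac r\rho,\ \frac MS\Big\}.$$

**Theorem 3.** *(i) In a regular game with $\mathrm{OPT}>0$, every pure equilibrium $\boldsymbol\theta^\dagger$ satisfies*

$$\mathrm{SW}(\boldsymbol\theta^\dagger)\ \ge\ \frac{\mathrm{OPT}}{\Gamma}-\frac{2\log(N+1)+\log(1+\beta\,\mathrm{OPT})+1}{\beta}.$$

*(ii) For every $\Gamma'<\Gamma$, there is a sequence of regular games with $N\le2$ and $\beta\,\mathrm{OPT}\to\infty$ that have pure equilibria with $\mathrm{PoA}>\Gamma'$.*

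*(iii) There is a sequence of regular games with $N\to\infty$ in which $\beta\,\mathrm{OPT}\ge(\tfrac12-o(1))\log N$, while every pure equilibrium has $\beta\,\mathrm{SW}(\boldsymbol\theta^\dagger)\le o(1)$.*

By (i) and (ii), $\Gamma$ is the exact asymptotic worst case as $\beta\,\mathrm{OPT}/\log(N+1)\to\infty$. By (iii), no constant-factor guarantee can avoid an additive loss of order $(\log N)/\beta$.

The two terms in $\Gamma$ describe different failures. The term $r/\rho$ arises when a provider sells compute that adds no quality. The term $M/S$ arises when the markup makes useful compute too expensive, so that users prefer a cheap rival who creates less welfare.

For a 25% markup and levels that double, we have $\rho=0.2$ and $r=2$. Taking $\eta=0.9$ gives $M=0.2$ and $S\approx0.037$, so $\Gamma=10$ and the first failure determines the worst case. The second takes over as $\eta\to1$.

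## 6 Discussion and Limitations

We now describe the scope of the results and some questions they leave open.

**Model.** We inherit the assumptions that users value quality in the same way and that each level has a fixed price. The optimum is also taken under logit demand. Allowing providers to choose their margins, or allowing a planner to assign users directly, leads to a different ratio.

**Tightness.** Theorem 2 is exact for all parameters. Theorem 3 assumes a common margin and concerns pure equilibria. We have not optimized its additive term, and we do not know whether the term $\log(1+\beta\,\mathrm{OPT})$ is needed.

**Evaluation.** Our results are theoretical. The worst-case ratios are much larger than the value $1.19$ that Artola Velasco et al. (2026) report in their main experiment, and they should not be read as predictions. For a particular market, Theorem 1 gives the exact ratio from the qualities, prices and costs.

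## 7 Conclusions

We have replaced the first-order lower bound on the price of anarchy of test-time compute games with its exact value, both for individual games and in the worst case. The worst case deteriorates as providers are added and as users become more rational. Geometrically spaced levels and diminishing returns limit the loss to a sharp constant factor, up to a logarithmic additive term.

## A Calculations for the Introductory Example

Here $V_0=0$ and profit is one fifth of the price, so each provider maximizes revenue.

At high TTC, Provider 1 has share above $1/3$ and revenue above $2.6$. At low TTC, its revenue is below $0.5$. Provider 2 faces a total competing weight $z\ge1$, including abstention. Its revenue is at least $0.05/z$ at low TTC and at most $10e^{-9.85}/z$ at high TTC. The stated modes are therefore strictly dominant, and their welfare is

$$\frac{1.68\,e^{0.1}+0.07\,e^{0.05}}{1+e^{0.1}+e^{0.05}}\approx0.612.$$

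If both providers use low TTC, welfare exceeds $7.59$. No contribution exceeds $7.6$, so $\mathrm{PoA}\approx12.4$. The leading term of Eq. 1 is $2-1.68/7.6\approx1.78$, and Theorem 2 gives $R=15/(1+e^{-8})$.

## B Deferred Proofs

### B.1 Proof of Lemma 1

Write $(x,m)$ and $(x',m')$ for the weights and profits of $\theta$ and $\theta'$, so that $m'>m>0$. Against a total competing weight $z>0$, the two utilities are $mx/(x+z)$ and $m'x'/(x'+z)$. The second is strictly larger for every $z$ if $x'\ge x$. It is also strictly larger for every $z$ if $x'<x$ and $m'x'\ge mx$. Since $\theta$ is undominated, neither case occurs. ∎

### B.2 Proof of Theorem 1

**Part (i).** The maximization separates across providers, so

$$H(\lambda)=\max_{\boldsymbol\theta}Z(\boldsymbol\theta)\big(\mathrm{SW}(\boldsymbol\theta)-\lambda\big).$$

Since $Z>0$, the sign of $H(\lambda)$ is the sign of $\mathrm{OPT}-\lambda$.

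**Part (ii).** A best response to a competing weight $z$ minimizes the reciprocal utility $1/m+z/(mx)$, which is affine in $z$. Hence each $J_i(\theta)$ is an interval, possibly empty or a single point. The equilibrium condition follows from the definition of $J_i$.

Let $\theta'\prec\theta$ be best responses to $z'$ and $z$, respectively, with weights and profits $(x',m')$ and $(x,m)$. Then $m'<m$. Also $x<x'$, since otherwise $\theta$ would be strictly better at $z'$. The affine function

$$d(y)=\frac1m-\frac1{m'}+y\Big(\frac1{mx}-\frac1{m'x'}\Big)$$

satisfies $d(0)<0\le d(z')$, so it is strictly increasing. Since $d(z)\le0$, we get $z\le z'$ and $x+z<x'+z'$. Thus $J_i(\theta)$ lies strictly to the left of $J_i(\theta')$.

Consequently, an equilibrium is determined by its aggregate $Z$, and a larger aggregate means a weakly lower level for every provider. The equilibria form a chain, and a chain of profiles has at most $N(K-1)+1$ elements.

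**Part (iii).** Each maximum in $H$ is an envelope of at most $K$ lines, which can be computed in $O(K\log(2K))$ operations. We sort all breakpoints and scan them, updating the slope and intercept of $H$, until we reach its root.

The intervals $J_i(\theta)$ come from envelopes in the same way. Their sorted endpoints divide the real line into $O(NK)$ cells, each a point or an open interval. On each cell, every provider has at most one *active* level, meaning one whose interval contains the cell.

We scan the cells while maintaining the number of active levels and the sums of $x_i$ and $x_iW_i$ over them. Each level enters and leaves at most once. By (ii), a cell yields an equilibrium exactly when $N$ levels are active and $x_0+\sum_ix_i$ lies in the cell. Its welfare is then $(x_0V_0+\sum_ix_iW_i)/(x_0+\sum_ix_i)$. ∎

### B.3 Proof of Theorem 2

Multiplying all monetary quantities by $\beta$, we may assume that $\beta=1$ and that qualities are at most $B$, where $B$ is the original $\beta Q$. Write

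$$\sigma(v)=\frac{e^v}{1+e^v},\qquad g=g_N,\qquad b=g^{-1}(\rho B),\qquad \psi(w)=\max_{v\ge0}e^v(w-v).$$

The last maximum is attained at $v=\max\{0,w-1\}$. Hence $\psi(w)=w$ for $0\le w\le1$ and $\psi(w)=e^{w-1}$ for $w\ge1$, which gives

$$g(w)=2w+(N-1)\psi(w).$$

The ratio $g(w)/w$ is nondecreasing and at least $N+1$. Since $\sigma(B)\ge1/2$,

$$R=\frac{B\sigma(B)}b=\frac{\sigma(B)\,g(b)}{\rho\,b}\ge\frac1\rho.\tag{3}$$

#### B.3.1 Upper bound

Let $\boldsymbol\theta$ be admissible, with welfare $w$. Its values are nonnegative and its profits are positive, so $w>0$. Let $\hat{\boldsymbol\theta}$ be optimal, with welfare $\lambda$. Symbols such as $V_i,x_i,m_i$ refer to $\boldsymbol\theta$, and symbols with hats refer to $\hat{\boldsymbol\theta}$.

Suppose, for a contradiction, that $\lambda>Rw$. By Eq. 3, $\lambda>w/\rho\ge w$.

Let $A=\{i:\hat W_i>\lambda\}$. The definition of welfare gives

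$$\lambda=\sum_{i=1}^N\hat x_i(\hat W_i-\lambda)\le\sum_{i\in A}\hat x_i(\hat W_i-\lambda).\tag{4}$$

In particular, $A$ is nonempty, and $\lambda<B$ because $\hat W_i\le\hat q_i\le B$. Put $X=\sum_{i\in A}\hat x_i$ and $T=\sum_{i\in A}\hat x_i\hat W_i$. Eq. 4 says that $\lambda\le T/(1+X)$. We have $X\ge\hat x_i$ for $i\in A$, and $X\ge T/B$. Therefore

$$\lambda\le\sum_{i\in A}\sigma(\hat V_i)\hat W_i\qquad\text{and}\qquad\lambda\le\frac{B}{1+B/T}.\tag{5}$$

We compare these quantities with the admissible profile through

$$y_i=x_i(W_i-w)+\psi(w),\qquad D=\psi(w)-w\ge0.$$

Since $V_i\ge0$, we have $x_i(w-V_i)\le\psi(w)$. The definition of welfare also gives $\sum_ix_i(W_i-w)=w$. It follows that

$$y_i\ge x_im_i>0,\qquad\sum_{i=1}^Ny_i=w+N\psi(w)=g(w)+D.\tag{6}$$

Call $i\in A$ *exceptional* if $\hat\theta_i\succ\theta_i$ and $\hat V_i<\max\{0,w-1\}$.

**Lemma 2.** *Every $i\in A$ satisfies $\sigma(\hat V_i)\hat W_i\le\sigma(B)\,y_i/\rho$. If $i$ is not exceptional, the same holds with $y_i-D$ in place of $y_i$.*

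*Proof.* Note that $y_i-D=x_i(W_i-w)+w$ and $\sigma(\hat V_i)\le\sigma(B)$.

Suppose first that $\hat\theta_i\preceq\theta_i$. Then

$$\frac w\rho<\hat W_i\le\hat q_i\le q_i\le V_i+\frac{m_i}\rho\le\frac{W_i}\rho.$$

Thus $W_i>w$. Since $x_i\ge1$, this gives $W_i\le y_i-D$, and the stronger claim follows.

Suppose now that $\hat\theta_i\succ\theta_i$. By Lemma 1 and Eq. 6,

$$\hat V_i<V_i,\qquad \hat x_i\hat m_i<x_im_i\le y_i.\tag{7}$$

If $\hat V_i\ge0$, then $\hat x_i\ge1$. Since $\hat W_i>w$, we then have

$$\hat W_i\le\hat x_i(\hat W_i-w)+w=\hat x_i\hat m_i+e^{\hat V_i}(\hat V_i-w)+w.\tag{8}$$

The function $v\mapsto e^v(v-w)$ decreases for $v\le w-1$ and increases for $v\ge w-1$. We distinguish three cases.

- If $\hat V_i\ge\max\{0,w-1\}$, then Eqs. 7 and 8 give $\hat W_i\le x_im_i+x_i(V_i-w)+w=y_i-D$.
- If $0\le\hat V_i<w-1$, then $e^{\hat V_i}(\hat V_i-w)\le-w$. Hence $\hat W_i\le\hat x_i\hat m_i\le y_i$.
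- If $\hat V_i<0$, then $\hat m_i=\hat W_i+|\hat V_i|$, and
$$\sigma(\hat V_i)\hat W_i=\hat x_i\hat m_i\cdot\frac{\hat W_i}{\hat W_i+|\hat V_i|}\cdot\sigma(|\hat V_i|).$$
The last two factors lie in $(0,1)$. If $|\hat V_i|\le B$, the last is at most $\sigma(B)$. Otherwise, the middle one is at most $1/2\le\sigma(B)$. In both cases the product is at most $\sigma(B)y_i$.

Since $\rho\le1$, each case gives the required bound. ∎

If $w\le1$, then $D=0$. If some $i\in A$ is not exceptional, then Lemma 2 saves at least one $D$ in the sum over $A$. By Eq. 6, at least one of the following therefore holds:

- **(I)** $\sum_{i\in A}\sigma(\hat V_i)\hat W_i\le\sigma(B)\,g(w)/\rho$.
- **(II)** $w>1$ and every $i\in A$ is exceptional.

Under (II), we must have $N\ge2$. Indeed, if $N=1$, an undominated level maximizes utility, so $\sigma(\hat V_1)\hat m_1\le\sigma(V_1)m_1$. Since $\hat V_1<V_1$ and $V_1\ge0$, we also have $\sigma(\hat V_1)\hat V_1\le\sigma(V_1)V_1$. Adding these gives $\lambda\le w$, which is false.

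We now derive $\lambda\le Rw$ in three cases that cover all possibilities.

**Case 1: $w\ge b$.** We first show that $T\le e^Bg(w)/\rho$. Under (I), this follows from $\hat x_i\le(1+e^B)\sigma(\hat V_i)$. Under (II), Eq. 7 and $V_i\ge0$ give $\hat x_i\hat W_i\le x_iW_i$ for $i\in A$, so

$$T\le\sum_{i=1}^Nx_iW_i=w\Big(1+\sum_{i=1}^Nx_i\Big)\le(N+1)e^Bw\le e^Bg(w).$$

Eq. 5 now gives $\lambda/w\le B/F(w)$, where

$$F(u)=u+\rho Be^{-B}\frac{u}{g(u)}.$$

The function $F$ is increasing. On $(0,1]$, the ratio $u/g(u)$ is constant. For $u>1$, we have $g'(u)\le g(u)$ and $g(u)\ge2u$, so

$$\Big(\frac u{g(u)}\Big)'\ge-\frac{u\,g'(u)}{g(u)^2}\ge-\frac12,$$

and $\rho Be^{-B}\le1$ gives $F'(u)\ge1/2$. Since $F(b)=b(1+e^{-B})$, we conclude that $\lambda/w\le B/F(b)=R$.

**Case 2: $w<b$ and (I) holds.** By Eq. 5, the monotonicity of $g(u)/u$ and Eq. 3,

$$\frac\lambda w\le\frac{\sigma(B)g(w)}{\rho w}\le\frac{\sigma(B)g(b)}{\rho b}=R.$$

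**Case 3: $w<b$ and (II) holds.** Here $1<w<b$ and $N\ge2$. For $i\in A$, we have $\hat m_i=\hat W_i-\hat V_i>\hat W_i-w+1>0$. The function $u\mapsto(u-\lambda)/(u-w+1)$ is increasing for $u\ge\lambda$, because $\lambda>w-1$. With Eq. 7, this gives

$$\hat x_i(\hat W_i-\lambda)=\hat x_i\hat m_i\,\frac{\hat W_i-\lambda}{\hat m_i}\le y_i\,\frac{B-\lambda}{B-w+1}.$$

Summing over $A$ and using Eqs. 4 and 6, we obtain $\lambda(B-w+1)\le(w+N\psi(w))(B-\lambda)$. Equivalently,

$$\lambda\le\frac{B\,(w+N\psi(w))}{E},\qquad\text{where }E=B+1+N\psi(w).\tag{9}$$

Since $w>1$, $N\le2(N-1)$ and $2t\le e^t$ for all $t$,

$$N\psi(w)\Big(\frac bw-1\Big)\le N\psi(w)(b-w)\le(N-1)\psi(w)e^{b-w}=(N-1)\psi(b).$$

Moreover, $b+(N-1)\psi(b)=g(b)-b\le B-1$. Hence

$$\frac bw\big(w+N\psi(w)\big)\le b+(N-1)\psi(b)+N\psi(w)\le E-2.\tag{10}$$

Finally, $N\psi(w)\le2(N-1)\psi(b)\le2B$, so $E\le3B+1\le2(1+e^B)$. This last inequality is equivalent to $E-2\le\sigma(B)E$. Eqs. 9 and 10 then give $\lambda/w\le B\sigma(B)/b=R$.

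Each case contradicts $\lambda>Rw$, which proves the upper bound.

#### B.3.2 Lower bound

Let $v=\max\{0,b-1\}$. Since $2b\le g(b)\le B$, we have $v<B$. For small $\varepsilon>0$, give the providers the following (quality, price) pairs, each with profit equal to $\rho$ times the price:

| | Low level | High level |
|---|---|---|
| Provider $1$ | $(B,\ \varepsilon)$ | $(B,\ B)$ |
| Provider $j\ge2$ | $(v+\varepsilon,\ \varepsilon)$ | $(v+\varepsilon,\ 1/\varepsilon)$ |

In any profile, a level with nonnegative value has share at least $\kappa=1/(1+Ne^B)$. Provider 1 therefore earns revenue at least $\kappa B$ at its high level, and at most $\varepsilon$ at its low level. Provider $j\ge2$ earns at least $\kappa\varepsilon$ at its low level, and at most $\varepsilon^{-1}e^{B-1/\varepsilon}$ at its high level.

For small $\varepsilon$, the high level is thus strictly dominant for Provider 1, and the low level is strictly dominant for the others. This profile is admissible. As $\varepsilon\to0$, its welfare tends to

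$$\frac{\rho B+(N-1)ve^v}{2+(N-1)e^v}=b,$$

where the equality uses $\rho B=g(b)=2b+(N-1)e^v(b-v)$.

If every provider switches to its other level, the welfare tends to $B\sigma(B)$. Together with the upper bound, this shows that the price of anarchy tends to $B\sigma(B)/b=R$. ∎

### B.4 Proof of Theorem 3

We again rescale so that $\beta=1$. By (a), each provider maximizes revenue, that is, share times price.

We first record some properties of $\varphi$. It is strictly concave and is positive exactly on $(0,1)$. Its tangent at $1$ gives

$$\varphi(t)\le(1-\eta)(1-t).\tag{11}$$

The definition of $t_0$ gives $0<t_0<1$ and $\varphi(rt_0)=\varphi(t_0)=S>0$. Hence $rt_0<1$, and $\varphi(t)\ge S$ holds exactly for $t\in[t_0,rt_0]$. We also have $S\le1-\eta$ by Eq. 11. Finally, $\rho\le M\le1$, because $\varphi(1)+\rho=\rho$ and $\varphi(t)+\rho t\le t^\eta$.

The following lemma concerns a single provider.

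**Lemma 3.** *Consider a provider in a regular game. Let $\ell\ge0$, and let $a$ be one of its prices such that every level with price at least $a$ has value at most $\ell$. Then each of its levels, with value $V$ and contribution $W$, satisfies*

$$W\le\Gamma\Big(\ell+\frac{\rho a}r+\max\{0,-V\}\Big).$$

*Proof.* Put $h=\ell+\rho a/r$, and let the level have price $p$ and quality $q$. If $p\le a$, monotonicity of quality gives $W\le q\le\ell+a\le(r/\rho)h$. If $q=0$, then $W\le0$.

Assume from now on that $p>a$ and $q>0$. Define $k>0$ by $q=k^{1-\eta}p^\eta$, and put $t=p/k$. Then

$$V=k\varphi(t),\qquad W=k\big(\varphi(t)+\rho t\big).$$

By (c), a level with price $p'\le p$ has quality at least $k^{1-\eta}(p')^\eta$. Hence

$$k\varphi(p'/k)\le\ell\quad\text{for each of the provider's prices }p'\in[a,p].\tag{12}$$

Suppose that $t<t_0$. The ratio $t/\varphi(t)=1/(t^{\eta-1}-1)$ increases on $(0,1)$. Therefore $W/V\le(S+\rho t_0)/S\le M/S$. Since $0<V\le\ell$, the claim follows.

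Suppose instead that $t\ge t_0$. We show that

$$h\ge k\min\{S,\rho/r\}.\tag{13}$$

- If $a\le rt_0k$, let $p'$ be the provider's smallest price that is at least $\max\{a,t_0k\}$. Then $p'\le p$. Either $p'=a$ or the preceding price is below $t_0k$, so $p'\le rt_0k$ by (b). Eq. 12 gives $\ell\ge kS$.
- If $rt_0k<a\le k$, put $\tau=a/k$. Eq. 12 gives $h\ge k(\varphi(\tau)+\rho\tau/r)$. The expression in parentheses is concave on $[rt_0,1]$, and it is at least $\min\{S,\rho/r\}$ at both endpoints.
- If $a>k$, then $h\ge k\rho/r$.

Since $M\le1$, Eq. 13 implies $kM\le\Gamma h$. If $t\le1$, then $W\le kM$ and we are done.

If $t>1$, then $V<0$, and Eq. 11 gives $k(t-1)\le-V/(1-\eta)$. Using $\rho\le M$ and $S\le1-\eta$, we obtain

$$W\le\rho kt\le\rho k+\frac{\rho}{1-\eta}(-V)\le kM+\frac MS(-V)\le\Gamma(h-V).\qquad∎$$

#### B.4.1 The welfare guarantee

Fix a pure equilibrium with welfare $w$, and let $\lambda=\mathrm{OPT}$. Let $Z$ be the aggregate at this equilibrium, let $L=\log Z\ge0$, and let $u_i=s_ip_i(\theta_i^\dagger)>0$ be the revenue of provider $i$.

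The equilibrium value of each option $i$, including abstention, equals $L+\log s_i$. Hence

$$w=L+\sum_{i=0}^Ns_i\log s_i+\rho\sum_{i=1}^Nu_i.$$

The entropy of the shares is at most $\log(N+1)$, so

$$L+\rho u_i\le w+\log(N+1)\quad\text{for every }i\in[N].\tag{14}$$

If some $u_i\ge\lambda$, part (i) follows from Eq. 14 and $\Gamma\ge1/\rho$. Assume therefore that $u_i<\lambda$ for all $i$, and put $\ell=L+\log(1+\lambda)$.

Let $a_i$ be the smallest price of provider $i$ that is at least $\min\{p_i(\theta_i^\dagger),u_i+1\}$. Either $a_i$ is its lowest price, or the preceding price is below $u_i+1$. In both cases, (b) gives $a_i\le r(u_i+1)$.

We check that every level with price $p\ge a_i$ has value $V\le\ell$. At least one of two cases applies.

- If $p\ge p_i(\theta_i^\dagger)$, then Lemma 1 gives $V\le V_i(\theta_i^\dagger)\le L$.
- If $p\ge u_i+1$, we use that deviating to this level is not profitable. The competing weight is less than $Z$, so $pe^V/(e^V+Z)\le u_i$. This gives $e^V\le e^V(p-u_i)\le u_iZ$, and thus $V\le L+\log u_i\le\ell$.

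Lemma 3 therefore applies to every provider. By Eq. 14,

$$0<\ell+\frac{\rho a_i}r\le G,\qquad\text{where }G=w+\log(N+1)+\log(1+\lambda)+1.$$

At an optimal profile, denoted by hats, we have $-\hat V_i=\log(\hat s_0/\hat s_i)$. Hence $\max\{0,-\hat V_i\}\le-\log\hat s_i$, and

$$\lambda=\sum_{i=1}^N\hat s_i\hat W_i\le\Gamma\Big(G-\sum_{i=1}^N\hat s_i\log\hat s_i\Big)\le\Gamma\big(G+\log(N+1)\big).$$

Rearranging proves (i).

#### B.4.2 Sharpness of the constant

Both constructions below depend on a parameter $k\to\infty$.

**The term $r/\rho$.** Take one provider with constant quality $k$. Its prices are $P,P/r,P/r^2,\dots$, continuing until a price is at most $1$, where $P=k+\log(r-1)$. This game is regular.

At price $P$, the provider has share exactly $1/r$ and revenue $P/r$. Every other level has price at most $P/r$ and share below $1$, so the highest level is the unique equilibrium. Its welfare is

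$$\frac{k-(1-\rho)P}r=\frac{\rho k}r+O(1).$$

The lowest level has welfare $k-O(1)$, and $\mathrm{OPT}\le k$. The price of anarchy therefore tends to $r/\rho$.

**The term $M/S$.** It remains to treat the case $M/S>r/\rho$. Let $t^*>0$ attain the maximum that defines $M$.

We claim that $t^*>rt_0$. Otherwise $t^*$ is interior, and its first-order condition gives $M=(1-\eta)(t^*)^\eta\le(1-\eta)r^\eta t_0^\eta$. Since $r^\eta-1\le\eta(r-1)$, we also have $S=t_0^\eta(1-t_0^{1-\eta})\ge(1-\eta)t_0^\eta$. Then $M/S\le r^\eta<r/\rho$, a contradiction.

We can therefore fix $\tau\in(rt_0,1)$ with $(\varphi(\tau)+\rho\tau)/S>\Gamma'$. Fix also numbers $rt_0=t_1<\dots<t_n=\tau$ with consecutive ratios at most $r$. Consider the following regular game.

- Provider 1 has quality $k^{1-\eta}p^\eta$ at price $p$. Its prices are $kt_1,\dots,kt_n$, together with $kt_0,kt_0/r,\dots$, continuing until a price is at most $1$.
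- Provider 2 has constant quality $kS+\sqrt{rk}$. Its prices are $r^j\sqrt k$ for consecutive integers $j$, from a price at most $1$ to the first price that is at least $2k$.

We claim that, for large $k$, the prices $kt_1$ and $\sqrt k$ form an equilibrium. Their values are $kS$ and $kS+(\sqrt r-1)\sqrt k$.

Provider 2 has revenue $(1-o(1))\sqrt k$. A lower level yields at most $\sqrt k/r$. A higher level has value at most $kS-(r-\sqrt r)\sqrt k$, so it yields at most $2rk\,e^{-(r-\sqrt r)\sqrt k}=o(1)$.

Provider 1 faces a competing weight $z\ge e^{kS}$, so its revenue is at least $kt_1e^{kS}/(2z)$. The price $kt_0$ gives the same share and less revenue. Every other level has price at most $k$ and value at most $k(S-\gamma)$, for some $\gamma>0$ independent of $k$. Such a level yields at most $ke^{k(S-\gamma)}/z$, which is smaller for large $k$. This proves the claim.

At this equilibrium, the share of Provider 2 tends to $1$ and the contribution of Provider 1 lies in $[0,k]$. The welfare is thus $kS+o(k)$.

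Now let Provider 1 charge $k\tau$, and let Provider 2 use its highest level. Their values tend to $+\infty$ and $-\infty$, respectively, and both contributions are $O(k)$. The welfare is then $k(\varphi(\tau)+\rho\tau)+o(k)$. The price of anarchy exceeds $\Gamma'$ for large $k$, which proves (ii).

#### B.4.3 Necessity of the additive loss

Give every provider the prices $1,r,r^2,\dots$, up to the first that is at least $N$. Provider 1 has constant quality $k=\frac12\log N$, and all others have quality $0$. This game is regular.

Consider a provider $j\ge2$ facing a competing weight $z\ge1$. Price $1$ yields revenue at least $1/(2ez)$. Any price $p\ge3$ yields at most $pe^{-p}/z\le3e^{-3}/z$, which is smaller. In every pure equilibrium, each such provider therefore has weight at least $e^{-3}$.

The share of Provider 1 is then at most $e^3\sqrt N/(N-1)$. The other providers make negative contributions, so

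$$\mathrm{SW}(\boldsymbol\theta^\dagger)\le\frac{ke^3\sqrt N}{N-1}=o(1).$$

On the other hand, let Provider 1 charge $1$, and let all others use their highest level. The others then have total weight at most $Ne^{-N}$, and each has a contribution of size $O(N)$. Provider 1 has share $1-o(1)$ and contribution at least $k-1$. Hence $\mathrm{OPT}\ge(\frac12-o(1))\log N$, which proves (iii). ∎
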